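# A Short Proof of a Limit Formula for a Class of Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Feng, Chen, Chen and Yiu stated that the optimal values of certain semi-infinite programs converge, as the number of basis functions grows, to the largest optimal value of a family of finite subproblems. We give a short proof that needs no constraint qualification, second derivative or fixed-point theorem. The basis is assumed to approximate continuous functions uniformly. For continuous constraint functions with no explicit dependence on the index, as in the original statement, nothing more is required. With explicit dependence, we require continuity near the optimal points and that each subproblem have an optimal solution and no other local solution. The original argument uses this uniqueness tacitly, and a polynomial counterexample shows that it cannot simply be omitted. For continuous convex constraints, the formula holds without uniqueness or attainment.

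**Keywords** Semi-infinite programming · Minimax problem · Parametric optimization · Uniform approximation

**Mathematics Subject Classification** 90C34 · 90C31 · 90C47

## 1 Introduction

A semi-infinite programming (SIP) problem has finitely many variables and infinitely many constraints; see [1,2] for surveys. Minimax designs of filters and beamformers are of this type [3,4]. There, the number $L$ of coefficients is chosen by the designer, who would like to know the best performance available over all $L$.

Feng, Chen, Chen and Yiu [5, Theorem 3.5] identify this limit with the largest optimal value of the subproblems obtained by fixing the index $t$. Their proof shows that the Jacobian of the Karush–Kuhn–Tucker (KKT) system is nonsingular, solves the system locally by a contraction, joins the local solutions, and approximates the resulting function. We know of no other published proof. We replace the first three steps by one observation: if a function is smaller at the centre of a ball than on its boundary, then it has a local minimizer inside.

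The theorem of [5] has two readings. In the problem statement, the constraint functions have no explicit dependence on $t$. We prove this version in full, with "basis" understood in the sense of uniform approximation. In equation (3) and the examples of [5], they do depend on $t$. **In that reading, the listed hypotheses alone do not imply the conclusion** (Example 4.1). The proof in [5] also takes for granted that the KKT system singles out the optimal solution. We prove the second version under that convention, without the two nondegeneracy hypotheses of [5]. We also prove it for all continuous convex constraints.

The tools are classical. The ball argument is a local form of Berge's maximum theorem [6] and is standard in the study of perturbed local minimizers; see Robinson [7], and [8] for noncompact versions of Berge's theorem. The averaging used in the convex case is the partition of unity argument of Michael [9] and Browder [10]. The decomposition and the final approximation step come from [5]. Our contribution is the shorter route, the weaker regularity hypotheses and the counterexample. No result of these works is used without proof.

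Section 2 sets up the problem and recalls the hypotheses of [5]. The proofs are in Section 3, two examples follow in Section 4, and Section 5 concludes.

## 2 Problem Formulation

Let $\Omega\subset\mathbb R$ be nonempty and compact. Let $g_1,\dots,g_m:\mathbb R^N\times\Omega\to\mathbb R$ be bounded from below, and put
$$G(h,t):=\max_{1\le i\le m}g_i(h,t).$$
Given real functions $\varphi_1,\varphi_2,\dots$ on $\Omega$, let $V_L$ be the space of maps $H:\Omega\to\mathbb R^N$ whose coordinates lie in $\operatorname{span}\{\varphi_1,\dots,\varphi_L\}$. The SIP problem and its subproblems are
$$P(L)\qquad \min_{y\in\mathbb R,\ H\in V_L} y\quad\text{s.t.}\quad g_i(H(t),t)\le y,\quad \forall t\in\Omega,\ i=1,\dots,m,$$
$$P(t)\qquad \min_{y\in\mathbb R,\ h\in\mathbb R^N} y\quad\text{s.t.}\quad g_i(h,t)\le y,\quad i=1,\dots,m.$$
Eliminating $y$, we write their optimal values as
$$y^{*L}=\inf_{H\in V_L}\ \sup_{t\in\Omega}G(H(t),t),\qquad y_t^*=\inf_{h\in\mathbb R^N}G(h,t).$$
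An optimal (local) solution of $P(t)$ means a global (local) minimizer of $G(\cdot,t)$. The formula to be proved is
$$\lim_{L\to\infty}y^{*L}=\max_{t\in\Omega}y_t^*.\tag{1}$$

Throughout, $\{\varphi_k\}$ is a *basis* in the following sense: every continuous real function on $\Omega$ is a uniform limit of finite linear combinations of the $\varphi_k$. The word is not defined in [5], where the approximations are written as pointwise limits, but the uniform meaning is forced. Indeed, take $N=m=1$ and $g_1=(h-f(t))^2$ with $f$ continuous. Then (1) says exactly that $f$ is such a uniform limit.

For comparison, we recall the hypotheses of [5, Theorem 3.5]. The $g_i$ are of class $C^2$ in $h$, and the KKT system of $P(t)$ is
$$\sum_{i=1}^m\lambda_i=1,\quad \sum_{i=1}^m\lambda_i\nabla_hg_i=0,\quad \lambda_i(g_i-y)=0,\quad \lambda_i\ge0,\quad g_i\le y.\tag{2}$$
Each $P(t)$ has an optimal solution $h^*(t)$, at which the following hold.

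- **(H1)** The gradients in $(y,h)$ of the active constraints are linearly independent.
- **(H2)** The matrix $\sum_i\lambda_i\nabla_h^2g_i$ is nonsingular.
- **(H3)** The left-hand sides of the equations in (2), and their Jacobian in $(y,h,\lambda)$, are continuous in $(t,y,h,\lambda)$ near this point.

## 3 Optimal Value Analysis

### 3.1 Optimal Value of the Problem

Since $V_L\subset V_{L+1}$, the values $y^{*L}$ are nonincreasing. Denote their limit by $y^*$. For every $H$ and $t$ we have $G(H(t),t)\ge y_t^*$, and so
$$y^*\ge\sup_{t\in\Omega}y_t^*.\tag{3}$$
Upper bounds come from continuous functions.

**Lemma 3.1** *Let $H:\Omega\to\mathbb R^N$ be continuous, and let $G$ be continuous at each point $(H(t),t)$. Then $y^*\le\max_{t\in\Omega}G(H(t),t)$.*

*Proof* The function $t\mapsto G(H(t),t)$ is continuous, so it has a maximum. Let $c$ be any larger number. The compact set $\{(H(t),t):t\in\Omega\}$ lies in the interior of $\{G<c\}$ relative to $\mathbb R^N\times\Omega$. Hence there is $\delta>0$ such that $G(h,t)<c$ whenever $t\in\Omega$ and $|h-H(t)|<\delta$. By the basis property, some $V_L$ contains a map that differs from $H$ by less than $\delta$ everywhere. Thus $y^*\le y^{*L}\le c$. □

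### 3.2 Limit Value Analysis

When the constraints depend explicitly on $t$, we use the following condition.

**Assumption 1** *For each $t\in\Omega$, Problem $P(t)$ has an optimal solution $h^*(t)$ and no other local solution, and $G$ is continuous in a neighborhood of $(h^*(t),t)$.*

**Lemma 3.2** *Under Assumption 1, the function $h^*$ is continuous on $\Omega$.*

*Proof* Fix $s\in\Omega$. Let $B$ be a closed ball with centre $p=h^*(s)$, so small that $G$ is continuous on $B\times U$ for some neighborhood $U$ of $s$ in $\Omega$. Since $p$ is the only minimizer of $G(\cdot,s)$, the inequality
$$G(p,t)<G(h,t),\qquad\forall h\in\partial B,$$
holds at $t=s$. By compactness of $\partial B$, it holds for all $t\in U$ near $s$. For such $t$, the minimum of $G(\cdot,t)$ over $B$ is attained at an interior point. That point is a local solution of $P(t)$, so it equals $h^*(t)$. Thus $h^*(t)\in B$ for all $t$ near $s$, and $B$ can be taken arbitrarily small. □

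The main theorem now follows.

**Theorem 3.1** *Formula (1) holds in each of the following cases:*

*(a) the $g_i$ are continuous and do not depend on $t$;*

*(b) Assumption 1 holds.*

*Proof* (a) Lemma 3.1, applied to constant maps, gives $y^*\le\inf_hG(h)$, which is the common value of all the $y_t^*$.

(b) By Lemma 3.2, we may take $H=h^*$ in Lemma 3.1. This gives $y^*\le\max_tG(h^*(t),t)=\max_ty_t^*$.

In both cases, (3) is the reverse inequality. □

Case (a) contains [5, Theorem 3.5] for the problem as it is stated there, with $g_i\in C^2(\mathbb R^N,\mathbb R)$. For the second reading, recall that [5] identifies the solution of the KKT system with the optimal solution; see equation (3) and the paragraph before Theorem 3.3 there. With this convention made explicit, the second reading follows from case (b), and neither (H1) nor (H2) is needed.

**Corollary 3.1** *Let the $g_i$ be of class $C^2$ in $h$. Suppose that each $P(t)$ has an optimal solution $h^*(t)$ satisfying (H3), and that every solution of (2) has $h=h^*(t)$. Then (1) holds.*

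*Proof* The functions $g_i-y$ are entries of the Jacobian in (H3), so $G$ is continuous near $(h^*(t),t)$. It remains to recall why every local solution $h$ of $P(t)$ satisfies (2).

Put $y=G(h,t)$, and let $d$ be the point of least norm in the convex hull of the active gradients $\nabla_hg_i(h,t)$. Each of these gradients has inner product at least $|d|^2$ with $d$. If $d\ne0$, a short step from $h$ in the direction $-d$ would therefore decrease $G(\cdot,t)$. So $d=0$, and its convex coefficients, extended by zero, are multipliers for (2). Hence $h=h^*(t)$, and Assumption 1 holds. □

*Remark 3.1* The last step of [5] rests on the continuity of $h^*$. Whenever $h^*$ is continuous and (H3) holds, Lemma 3.1 and (3) give (1) directly. Thus we lose no instance in which the argument of [5] is valid.

For convex constraints, averaging replaces Lemma 3.2, and no optimal solution is needed.

**Theorem 3.2** *Suppose that $G$ is continuous and that every set $\{h:G(h,t)<c\}$, with $t\in\Omega$ and $c\in\mathbb R$, is convex. Then (1) holds. In particular, it holds if the $g_i$ are continuous and convex in $h$.*

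*Proof* As an infimum of continuous functions, $t\mapsto y_t^*$ is upper semicontinuous, so it has a maximum. Let $c$ be any larger number. The open sets $\{t:G(h,t)<c\}$, $h\in\mathbb R^N$, cover $\Omega$. Choose $h_1,\dots,h_n$ giving a finite subcover, and set
$$a_j(t):=\max\{c-G(h_j,t),\,0\},\qquad H(t):=\frac{\sum_ja_j(t)h_j}{\sum_ja_j(t)}.$$
The denominator is positive, so $H$ is continuous. Each $H(t)$ is a convex combination of points $h_j$ with $G(h_j,t)<c$, and hence $G(H(t),t)<c$. Lemma 3.1 gives $y^*<c$. Together with (3), this proves (1). □

## 4 Examples

The first example shows that (H1)–(H3) do not imply (1) for constraints depending on $t$, even if every subproblem has a unique optimal solution.

**Example 4.1** Take $N=m=1$, $\Omega=[0,\tfrac14]$, $\varphi_k(t)=t^{k-1}$, and
$$g(h,t)=(h^2+t)(1-th)^2.$$
For each $t\in\Omega$, the function $g(\cdot,t)$ is nonnegative and has exactly one zero, namely $h^*(0)=0$ and $h^*(t)=1/t$ for $t>0$. Thus $y_t^*=0$ for all $t$.

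At the optimal solution, $\lambda=1$, the constraint gradient is $(-1,0)$, and $\partial_h^2g=2+2t^3>0$. So (H1) and (H2) hold, and (H3) holds because $g$ is a polynomial.

Now let $H$ be any continuous function on $\Omega$. If $H(\frac14)\le2$, then $g(H(\frac14),\frac14)\ge\frac14\cdot\frac14$. Otherwise, $tH(t)$ runs from $0$ to a value above $\frac12$, so it equals $\frac12$ at some $t\in(0,\frac14)$. At this point $H(t)>2$, and hence $g(H(t),t)>1$. Consequently,
$$y^{*L}\ge\tfrac1{16}>0=\max_{t\in\Omega}y_t^*\qquad\text{for every }L.$$

The example also locates the gap in [5]. Since
$$\partial_hg=2(1-th)(h-2th^2-t^2),$$
the KKT system has the solution $h=2t^2/(1+\sqrt{1-8t^3})$, which is continuous on all of $\Omega$. This branch starts at the optimal solution for $t=0$, but it is not optimal for any $t>0$. Continuing a KKT point therefore need not produce optimal solutions.

The second example concerns the constraints met in filter design.

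**Example 4.2** Let $g_i(h,t)=|A_i(t)h-b_i(t)|^2$, where the matrices $A_i$ and vectors $b_i$ are continuous on $\Omega$. This class includes [5, Example 4.1]. By Theorem 3.2, formula (1) holds with no further condition on these data.

The extra generality matters in a stopband, where all $b_i(t)$ vanish. There $(y,h)=(0,0)$ is optimal, and every constraint is active with the same gradient $(-1,0)$. Hence (H1) fails as soon as $m\ge2$.

## 5 Conclusions

For a basis that approximates continuous functions uniformly, the limit formula of [5] follows from elementary compactness arguments. Constant functions suffice when the constraints are continuous and have no explicit dependence on the index. Under Assumption 1, minimizing over a small ball shows that the optimal solution is continuous. For continuous convex constraints, a finite weighted average takes its place. The nondegeneracy conditions of [5] are needed in none of these cases, and for general index-dependent constraints they are not sufficient.
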